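# The Size of Affine Transformations of the Quadratic Traveling Salesman Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the traveling salesman problem of order $k$, every $k$ nodes visited in a row carry a cost. Order two is the ordinary problem and order three the quadratic one. We ask how many nodes an ordinary problem needs in order to express the problem of order $k$ on $n$ nodes by an affine change of costs that preserves the optimal value. Equivalently, the polytope of order $k$ is to be a projection of a face of the ordinary polytope. For $k=3$ the known transformation has $\Theta(n^2)$ nodes, while a comparison of dimensions demands only $\Omega(n^{3/2})$. We prove that the answer is $\Theta(n^{(k+1)/2})$ for every fixed $k\ge3$, in the symmetric and in the asymmetric case. So the known transformation is optimal among affine ones up to a constant factor, whereas its direct generalization with $\Theta(n^{k-1})$ nodes is not optimal for any $k\ge4$. The lower bound allows arbitrary real coefficients and also covers the quadratic cycle cover polytope and the usual linear relaxations. If the target problem has a fixed order $\ell$ with $3\le\ell<k$, the dimension bound is attained, and the answer is $\Theta(n^{k/\ell})$.

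**Keywords:** quadratic traveling salesman problem, polyhedral combinatorics, affine reduction, lower bounds

**MSC:** 90C57, 90C27, 52B12

## 1 Introduction

The Quadratic Traveling Salesman Problem (QTSP) charges a tour for each of its subpaths on three nodes. It was proposed by Jäger and Molitor [10] for an application to Markov models in biology, and it includes problems with turning or reload costs. Charging subpaths on $k$ nodes gives the problem of *order* $k$. Fischer and Helmberg [8] studied the polytope of the symmetric QTSP. They showed that its dimension is $\frac12n^3-2n^2+\frac12n$ for $n\ge7$, and they derived many of its inequalities from the fact that it projects onto the polytope of the ordinary Traveling Salesman Problem (TSP).

There is also a relation in the opposite direction. By making a node out of every arc, the QTSP can be transformed into a TSP with $\Theta(n^2)$ nodes and handed to a TSP solver [7, 10]. The new costs are affine functions of the old ones, which means that the quadratic polytope is a projection of a face of the larger TSP polytope. For order $k$ the same idea needs $\Theta(n^{k-1})$ nodes. This looks wasteful. A complete graph on $n^2$ nodes has room for about $n^4$ cost coefficients and only $n^3$ have to be stored, so the dimension formula leaves open a transformation with $O(n^{3/2})$ nodes. This paper determines how many nodes are really needed, up to a constant factor.

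Projections of faces are a standard way of comparing polytopes. Every 0/1-polytope is affinely equivalent to a face of some asymmetric TSP polytope [2]. With projections, polynomially many nodes suffice whenever the vertices can be recognized in polynomial time, see Maksimenko [13] and the references there. Such relations are used to transfer bounds on extended formulations [6, 15] and, in turn, to exclude monotone projections between polynomials [9]. These results do not decide the exponent in our question. We know of no earlier lower bound for it beyond the comparison of dimensions.

After fixing notation in Section 2, we prove in Section 3 that $\Omega(n^{(k+1)/2})$ nodes are necessary for every fixed $k\ge3$. The reason is that a TSP tour has little control over how the endpoints of a set of its edges are paired. To quantify this we use the parity argument for connectivity from [3, 4] and the rank bound for fooling sets from [5]. Partial tours are also grouped by their endpoints, for algorithmic purposes, in [16]. The main difficulty here is that the cost of an edge may be any real combination of the original costs, so that an edge need not stand for any particular subpath. We overcome this by counting linearly independent tensors on a random family of tours.

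Section 4 gives a matching construction, which improves on $n^{k-1}$ for all $k\ge4$. It also shows that the factor $\sqrt n$ over the dimension bound disappears as soon as the target problem is at least quadratic. For example, the problem of order four is a TSP on $\Theta(n^{5/2})$ nodes and a symmetric QTSP on $\Theta(n^{4/3})$ nodes.

## 2 Transformations and their Polyhedra

Let $V=\{1,\dots,n\}$ and $2\le k<n$. A *$k$-path* is a sequence $v_1\dots v_k$ of distinct nodes, identified with its reverse. The set of $k$-paths is $V^{\langle k\rangle}$. A *tour* $C$ is a Hamiltonian cycle on $V$, and $y^C\in\{0,1\}^{V^{\langle k\rangle}}$ marks the $k$-paths contained in it. Put
$$P^k_n:=\operatorname{conv}\{y^C: C\text{ a tour}\}.$$
Directed paths and directed tours give the asymmetric polytope $\vec P^k_n$. Thus $P^2_n$ is the symmetric TSP polytope, and $P^3_n$ is the polytope of [8] after elimination of its edge variables, which are linear functions of $y$. In all asymptotic statements the orders are fixed and $n\to\infty$.

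For $k\ge3$ and every sequence $u$ of $k-1$ distinct nodes, tours satisfy the *flow equation*
$$\sum_{v\notin u}y_{vu}=\sum_{v\notin u}y_{uv}.\tag{1}$$
Let $R^k_n$ be the set of all $y\in[0,1]^{V^{\langle k\rangle}}$ satisfying these equations.

**Definition 2.1** *For polytopes $P,Q$ write $P\preceq Q$ if $P$ is the image of a face of $Q$ under an affine map. Let $\tau_\ell(P)$ be the least $m$ with $P\preceq P^\ell_m$.*

The coordinates of every point of $P^2_m$ sum to $m$, so affine maps on $P^2_m$ may be taken to be linear. In terms of costs the definition reads as follows.

**Observation 2.2** *A polytope $P\subset\mathbb R^d$ satisfies $P\preceq P^2_m$ if and only if there is an affine map $\Phi$ with*
$$\min_{x\in P^2_m}\Phi(c)^Tx=\min_{y\in P}c^Ty\qquad\text{for all }c\in[-1,1]^d.$$

**Proof.** Let $P=AF$ for a face $F$ and a matrix $A$. Choose $w$ such that $w^Tx\ge0$ on $P^2_m$, with equality exactly on $F$. Then $\Phi(c)=A^Tc+Mw$ works for large $M$.

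Conversely, let $\Phi(c)=w+A^Tc$. Taking $c=0$ shows that the minimum of $w^Tx$ is zero. Let $F$ be the face on which it is attained. For fixed $c$ and small $\varepsilon>0$, all optimal vertices for $\Phi(\varepsilon c)$ lie in $F$. Hence $\min_{x\in F}c^TAx=\min_{y\in P}c^Ty$ for every $c$, and so $AF=P$. □

The relation $\preceq$ is transitive, and
$$P^k_n\preceq\vec P^k_n,\qquad \vec P^2_m\preceq P^2_{3m}.\tag{2}$$
The first relation forgets directions. The second is Karp's construction [11], which replaces a node $v$ by a path $v^-v^0v^+$ and an arc $(u,v)$ by the edge $u^+v^-$. It therefore suffices to prove lower bounds for $P^k_n$ and upper bounds for $\vec P^k_n$. Admitting an asymmetric TSP as the target changes the number of nodes by a factor of at most three.

## 3 A lower bound for transformations to the TSP

In this section we prove the following result.

**Theorem 3.1** *For every $k\ge3$ there are $\gamma>0$ and $n_0$ such that, for $n\ge n_0$, every polytope $Q$ with $P^k_n\subseteq Q\subseteq R^k_n$ and $Q\preceq P^2_m$ satisfies $m\ge\gamma\,n^{(k+1)/2}$.*

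The exponent comes from a simple count. Let $s$ be a small multiple of $n$. Up to factors $2^{O(s)}$, there are $s^{(k-1)s}$ sets of $s$ disjoint $k$-paths, and there are $(m/s)^{2s}$ ways to place the endpoints of $s$ edges in $K_m$. We will show that the second number has to be at least the first, again up to such a factor.

For the whole section let $Q$ be the image of a face $F$ of $P^2_m$ under a linear map $x\mapsto\sum_ex_ea_e$. For an edge set $N$ of $K_m$ write $\chi^N$ for its incidence vector and put
$$a(N):=\sum_{e\in N}a_e\in\mathbb R^{V^{\langle k\rangle}}.$$
Each $y^C$ is a vertex of the unit cube and hence of $Q$. So we can fix, for every tour $C$, a Hamiltonian cycle $H_C$ of $K_m$ with $\chi^{H_C}\in F$ and $a(H_C)=y^C$. We may assume that $n$ is large and that $m\le n^k$.

### 3.1 Exchanging pieces of Hamiltonian cycles

A *piece* is a pair $(N,C)$ consisting of a tour $C$ and a set $N\subseteq H_C$. Its *profile* is the vector of the degrees of the $m$ nodes in $N$. The profile determines the *size* $|N|$. Two pieces $(N,C)$ and $(N',C')$ with the same profile are *exchangeable* if
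$$\chi^{H_C}-\chi^N+\chi^{N'}\quad\text{and}\quad\chi^{H_{C'}}-\chi^{N'}+\chi^N\tag{3}$$
are both incidence vectors of Hamiltonian cycles.

**Lemma 3.2** *Among the pieces with a given profile of size $p$ one can select at most $16^p$, called representatives, such that every piece with this profile is exchangeable with a representative.*

**Proof.** For $p=0$ any one piece will do. For $p\ge1$ take a maximal family $(N_i,C_i)$, $i=1,\dots,r$, of pairwise non-exchangeable pieces with the given profile. Every piece is exchangeable with itself, so by maximality it suffices to prove $r\le16^p$.

Let $U$ be the set of nodes of positive degree in the profile, so $|U|\le2p$, and fix $u\in U$. Let $G_{ij}$ be the multigraph on all $m$ nodes obtained by adding $N_j$ to $H_{C_i}\setminus N_i$. It is 2-regular, and it is a Hamiltonian cycle exactly if it is connected. Each of its components meets $U$, because $H_{C_i}\setminus N_i$ contains no cycle.

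Consider the colorings $\sigma\colon U\to\{0,1\}$ with $\sigma(u)=0$. Let $X_{i\sigma}$ indicate that nodes of $U$ in a common component of $H_{C_i}\setminus N_i$ have the same color. Let $Y_{\sigma j}$ indicate that the two ends of each edge of $N_j$ have the same color. If $G_{ij}$ has $c$ components, then $(XY)_{ij}=2^{c-1}$. Over $\mathbb F_2$ the matrix $M=XY$ therefore indicates which $G_{ij}$ are connected, and it has rank at most $4^p$.

By the choice of the family, the entrywise product of $M$ and $M^T$ is the identity matrix of order $r$. It is a submatrix of $M\otimes M^T$, so $r\le16^p$. □

We fix representatives for all profiles. The next lemma describes what an exchange does in the image.

**Lemma 3.3** *Let $(N,C)$ and $(N',C')$ be exchangeable and put $\delta=a(N)-a(N')$.*

1. *If $\delta_w>0$, then the $k$-path $w$ lies in $C$ and not in $C'$. If $\delta_w<0$, then it lies in $C'$ and not in $C$.*
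2. *If $w,w'$ are consecutive $k$-paths of $C$ with $\delta_w\ne\delta_{w'}$, then their common $(k-1)$-path lies in $C'$.*

**Proof.** The vectors (3) sum to $\chi^{H_C}+\chi^{H_{C'}}$. As $F$ is a face, both lie in $F$. So $y^C-\delta$ and $y^{C'}+\delta$ belong to $Q\subseteq R^k_n$. The bounds $0\le y\le1$ give the first statement.

The vector $\delta$ satisfies (1). Let $u$ be the common part of $w$ and $w'$. If $u$ does not lie in $C'$, then by the first statement the flow equation of $u$ reduces to $\delta_w=\delta_{w'}$. □

### 3.2 Tours on a random frame

Put $L=8k+3$ and $s=\lfloor n/(2k+4L)\rfloor$. Choose disjoint sets $V_1,\dots,V_k\subset V$ with $s$ nodes each, and let $V_0$ be the set of the remaining nodes. Then $|V_0|-2Ls\ge n/2$.

A *frame* consists of $s$ disjoint paths. The $i$-th path joins the $i$-th node of $V_k$ to the $i$-th node of $V_1$ and has at least $2L$ inner nodes. The inner nodes of all paths together form $V_0$. We fix the lengths of the paths and assign the nodes of $V_0$ to the inner positions uniformly at random.

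The *tail* of $v\in V_1\cup V_k$ consists of the first $L$ edges of the frame path starting at $v$. The $2s$ tails are node-disjoint. Reveal them one after another, each from its starting node onward. Every new node is uniformly distributed on at least $n/2$ nodes. This gives the only probability estimate that we need.

**(P)** *Fix $g$ different edge positions in the tails and, for each of them, a graph on $V$ of maximum degree at most two. The probability that each of these $g$ edges lies in its graph is at most $(4/n)^g$.*

A *link* is a $k$-path $v_1\dots v_k$ with $v_i\in V_i$ for all $i$. Its *tails* are those of $v_1$ and $v_k$. For $j\in V_1$ let $E_j$ be the set of links with $v_1=j$. An arbitrary tour contains at most two links of $E_j$.

A tour is *framed* if it consists of the frame and $s$ disjoint links. It then contains exactly one link of each $E_j$. By choosing the cyclic order of the frame paths and the inner nodes of the links, we see that the number of framed tours is
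$$(s-1)!\,(s!)^{k-2}.\tag{4}$$

Call a link *close* to a tour $C'$ if the number of its edges outside $C'$ is at most the number of edges of $C'$ in its two tails. For $\delta\in\mathbb R^{V^{\langle k\rangle}}$ let $D(\delta)$ be the graph formed by the edges of all $k$-paths $w$ with $\delta_w>0$. The following lemma is the step that depends on $k\ge3$.

**Lemma 3.4** *In the situation of Lemma 3.3, let $C$ be framed and let $w$ be a link of $C$ with $\delta_w>0$. If neither tail of $w$ is contained in $D(\delta)$, then $w$ is close to $C'$.*

**Proof.** Number the nodes along $C$ so that $w=v_1\dots v_k$. Write $e_i=v_iv_{i+1}$ and $w_i=v_i\dots v_{i+k-1}$. The edges of $w$ are $e_1,\dots,e_{k-1}$, and its tails are $e_{1-L},\dots,e_0$ and $e_k,\dots,e_{k+L-1}$.

Let $\alpha,\beta\ge0$ be maximal such that $\delta$ is positive on $w_{1-\alpha},\dots,w_{1+\beta}$. The assumption gives $\alpha,\beta<L$. By Lemma 3.3(2), the tour $C'$ contains the edges
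$$e_{1-\alpha},\dots,e_{k-2-\alpha}\qquad\text{and}\qquad e_{2+\beta},\dots,e_{k-1+\beta}.$$
Put $\alpha'=\min\{\alpha,k-2\}$ and $\beta'=\min\{\beta,k-2\}$. The two lists contain $\alpha'+\beta'$ tail edges. They also contain every edge $e_i$ of $w$ except those with $k-1-\alpha'\le i\le1+\beta'$. The number of exceptions is $\max\{0,\alpha'+\beta'+3-k\}\le\alpha'+\beta'$. □

For almost every frame, the other alternative concerns only a few links.

**Lemma 3.5** *With probability $1-o(1)$ the frame has the following property. For all edge sets $N,N'$ of $K_m$ with $|N|=|N'|$, if $D(a(N)-a(N'))$ has maximum degree at most two, then it contains at most $|N|/2$ tails.*

**Proof.** For $N=N'=\emptyset$ the graph is empty. For $p\ge1$ there are at most $m^{4p}\le n^{4kp}$ pairs of sets of size $p$, and their graphs do not depend on the frame. Put $q=\lfloor p/2\rfloor+1$. By (P), a fixed graph of maximum degree at most two contains $q$ or more tails with probability at most
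$$n^q(4/n)^{Lq}\le(4^Ln^{1-L})^{p/2}=(2^Ln^{-4k-1})^p.$$
So the property fails with probability at most $\sum_{p\ge1}(2^L/n)^p=o(1)$. □

### 3.3 Counting independent tensors

For $z\in\mathbb R^{V^{\langle k\rangle}}$ let $z[j]$ be its restriction to the coordinates in $E_j$. For $B\subseteq V_1$ define
$$T_B(z):=\bigotimes_{j\in B}z[j],\qquad T_\emptyset(z):=1.$$
For a framed tour $C$, the tensor $T_{V_1}(y^C)$ is the product of the unit vectors of its links. So the tensors of the framed tours are linearly independent. We want to place them in the span of a short list. The first step replaces a whole Hamiltonian cycle by small pieces.

**Lemma 3.6** *For every edge set $N$ of $K_m$ and every $B\subseteq V_1$, the tensor $T_B(a(N))$ is a linear combination of tensors $T_B(a(M))$ with $M\subseteq N$ and $|M|\le|B|$.*

**Proof.** For an edge set $M$ let $S(M)$ be the sum of $\bigotimes_{j\in B}a_{f(j)}[j]$ over all surjections $f\colon B\to M$. Multilinearity gives $T_B(a(N))=\sum_{M\subseteq N}S(M)$ for every $N$. We have $S(M)=0$ for $|M|>|B|$. For the other sets, Möbius inversion gives $S(M)=\sum_{M'\subseteq M}(-1)^{|M\setminus M'|}T_B(a(M'))$. □

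**Proof of Theorem 3.1.** A *scheme* consists of

- sets $V_1=B_0\supset B_1\supset\dots\supset B_h=\emptyset$ with $B_{h-1}\neq\emptyset$ and $|B_t|\le|B_{t-1}|/2$, and
- representatives $(N'_t,C'_t)$, $t=1,\dots,h$, with $|N'_t|\le|B_{t-1}|$, whose profiles are coordinatewise nonincreasing in $t$.

Schemes do not depend on the frame. Given a frame and a scheme, a tensor $\bigotimes_{j\in V_1}f_j$ is *listed* if, for every $t$ and every $j\in B_{t-1}\setminus B_t$, the factor $f_j$ has one of the following types:

**(a)** the vector $a(N'_t)[j]$,

**(b)** the unit vector of a link of $E_j$ that lies in $C'_t$,

**(c)** the unit vector of a link of $E_j$ that is close to $C'_t$.

In addition, the links used in the factors of type (c) have to be pairwise node-disjoint.

**Claim 1:** If the frame has the property of Lemma 3.5, then $T_{V_1}(y^C)$ is a linear combination of listed tensors for every framed tour $C$.

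*Proof of Claim 1.* Put $N_0=H_C$ and $B_0=V_1$, so that $T_{V_1}(y^C)=T_{B_0}(a(N_0))$. We expand this tensor in rounds. At the start of round $t$ each unfinished term is a multiple of
$$\Big(\bigotimes_{j\notin B_{t-1}}f_j\Big)\otimes T_{B_{t-1}}(a(N_{t-1})),\qquad B_{t-1}\ne\emptyset .$$
By Lemma 3.6 it is a linear combination of terms in which $N_{t-1}$ is replaced by a subset $N_t$ with $|N_t|\le|B_{t-1}|$.

For each such term choose a representative $(N'_t,C'_t)$ exchangeable with $(N_t,C)$, and put $\delta=a(N_t)-a(N'_t)$. Let $B_t$ be the set of those $j\in B_{t-1}$ for which the link of $C$ in $E_j$ has a tail contained in $D(\delta)$. By Lemma 3.3(1), $D(\delta)$ is a subgraph of $C$. Different links of $C$ have different tails, so the property of the frame gives
$$|B_t|\le|N_t|/2\le|B_{t-1}|/2.$$

For $j\in B_{t-1}\setminus B_t$ write $a(N_t)[j]=a(N'_t)[j]+\delta[j]$. The negative entries of $\delta[j]$ belong to links in $C'_t$. A positive entry can only belong to the link of $C$, and then this link is close to $C'_t$ by Lemma 3.4. Hence $a(N_t)[j]$ is a linear combination of vectors of the types (a), (b) and (c). Multiplying out these factors gives terms of the form required for round $t+1$. A term is finished when $B_t=\emptyset$.

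The sets $N_t$ leading to a finished term are nested, so their profiles are nonincreasing, and the choices made form a scheme. All factors of type (c) come from links of $C$, which are disjoint. This proves Claim 1.

**Claim 2:** There are at most $\binom{m+2s}{2s}2^{14s}$ schemes.

*Proof of Claim 2.* The first profile is a nonnegative integer vector with $m$ entries and sum at most $2s$. There are $\binom{m+2s}{2s}$ such vectors.

Put $b_t=s/2^{t-1}$, so $|N'_t|\le|B_{t-1}|\le b_t$. Given $B_{t-1}$ and the $t$-th profile $d$, there are at most $16^{b_t}$ choices for the representative and at most $2^{b_t}$ choices for $B_t$. For the next profile there are at most $\prod_u(d_u+1)\le4^{b_t}$ choices. The claim follows from $\sum_tb_t\le2s$.

**Claim 3:** For a fixed scheme, the expected number of listed tensors is at most $K^s$, where $K=3+(2+8L)^{k-1}$.

*Proof of Claim 3.* For $j\in B_{t-1}\setminus B_t$ write $C'(j)=C'_t$. Fix a set $J\subseteq V_1$ and pairwise disjoint links $w_j\in E_j$, $j\in J$. Let $g_j$ be the number of edges of $w_j$ outside $C'(j)$.

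If $w_j$ is close to $C'(j)$, then some $g_j$ of the $2L$ edge positions in its tails carry edges of $C'(j)$. The tails of different $w_j$ are different. By (P), the probability that every $w_j$ is close to its tour is therefore at most
$$\prod_{j\in J}\binom{2L}{g_j}\Big(\frac4n\Big)^{g_j}\le\prod_{j\in J}\Big(\frac{8L}n\Big)^{g_j}.$$

Building a link node by node from $j$ shows that at most $\binom{k-1}g2^{k-1-g}n^g$ links of $E_j$ have exactly $g$ edges outside $C'(j)$. So the sum of $(8L/n)^{g_j}$ over all $w_j\in E_j$ is at most $(2+8L)^{k-1}$. Each $j\notin J$ has at most three possible factors of type (a) or (b). Summing over $J$ proves Claim 3.

By Markov's inequality, the total number of listed tensors is at most twice its expectation with probability at least $1/2$. Fix a frame for which this holds together with the property of Lemma 3.5. The tensors of the framed tours are linearly independent, so (4) and the three claims yield
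$$\frac{(s!)^{k-1}}s\le2\binom{m+2s}{2s}(2^{14}K)^s.$$
Use $s!\ge(s/e)^s$ and $\binom{m+2s}{2s}\le\big(\frac{e(m+2s)}{2s}\big)^{2s}$, and take $2s$-th roots. This gives $m+2s=\Omega(s^{(k+1)/2})$ with a constant depending only on $k$. As $s=\Theta(n)$, the theorem follows. □

**Remark 3.7** For $k=3$ the theorem applies to the quadratic cycle cover polytope of [8]. It also applies to the linear relaxation of the formulation given there, with or without any collection of further valid inequalities. None of these polytopes is a projection of a face of a TSP polytope on $o(n^2)$ nodes.

## 4 Transformations of optimal order

Our constructions store the costs in tables. The address of an entry is cut into parts of equal length, an idea familiar from circuit synthesis [12], and each part selects one node. A small Boolean circuit, simulated by the rest of the tour, ensures that the entries read are the $k$-paths of one directed tour on $V$.

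### 4.1 Controlling a tour by a circuit

Gates have at most two inputs, and the inputs of a circuit are counted as gates. We name the nodes of $V$ by strings of $\lambda=\lceil\log_2n\rceil$ bits.

**Observation 4.1** *There is a circuit with $O(n\log^3n)$ gates that reads $n$ names and accepts exactly the orderings of $V$. For every $v\in V$ it outputs the $k-1$ predecessors and the $k-1$ successors of $v$ in the corresponding directed tour.*

**Proof.** Attach to each entry of the input its $k-1$ cyclic predecessors and successors. Sort these records by their entries with Batcher's network [1]. It has $O(n\log^2n)$ comparators, each needing $O(\log n)$ gates. Accept if the sorted entries are the names of $V$. □

We will also use that the $2^\mu$ indicators of the possible values of $\mu$ given bits can be computed together with $O(2^\mu)$ gates, by adding one bit at a time.

A *clustered digraph* is a digraph whose nodes are partitioned into clusters, such that no arc lies inside a cluster and any two clusters are joined by at most one arc in total. A *run* is a directed cycle with exactly one node in each cluster.

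**Lemma 4.2** *Let $\Gamma$ be a digraph without loops, parallel arcs or antiparallel arcs, whose nodes are divided into hubs and switches. Suppose that the hub $h_0$ has no entering arcs and another hub $h_n$ has no leaving arcs. Assign to each switch $u$ a gate $g(u)$ of a circuit with $G$ gates, and call $u$ active if $g(u)=1$.*

*Then $\Gamma$ extends to a clustered digraph with $O(G+|V(\Gamma)|)$ nodes whose runs meet $\Gamma$ in exactly the following $h_0$–$h_n$ paths: those that visit all hubs and, for some accepted input, precisely the active switches.*

**Proof.** We first describe the circuit by equations in binary variables. Each gate has variables $g,\bar g$ with $g+\bar g=1$. A gate computing $\varphi(f,f')$ has four further variables $g_{00},g_{01},g_{10},g_{11}$ with
$$\sum_{b,b'}g_{bb'}=1,\quad g_{10}+g_{11}+\bar f=1,\quad g_{01}+g_{11}+\bar f'=1,\quad\sum_{\varphi(b,b')=1}g_{bb'}+\bar g=1.$$
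For the accepting gate add $g=1$. The solutions correspond to the accepted inputs. For each switch add a variable $u$ and the equation $u+\overline{g(u)}=1$.

Create one node for each occurrence of a variable in an equation, using the switch $u$ itself for the occurrence of the variable $u$. The nodes of one equation form a cluster. Each hub is a cluster of its own.

Join $h_n$ to $h_0$ by a chain of stages, one for each variable other than the switches. Consecutive stages meet in new nodes, each a cluster of its own. The stage of a variable with occurrences $o_1,\dots,o_r$, $r\ge1$, leads from its first node $z$ to its last node $z'$ along two paths,
$$z\,p_0\,o_1\,p_1\dots o_r\,p_r\,z'\qquad\text{and}\qquad z\,p'_r\,p'_{r-1}\dots p'_0\,z'.$$
Here the sets $\{p_i,p'_i\}$ are new clusters. Every new arc has an end in one of them, and the reversed order on the second path ensures that no two clusters are joined twice.

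A run passes through the whole chain and returns through $\Gamma$. Give a variable the value one if the run takes the first path of its stage, and a switch the value one if it is visited. The cluster of an equation is met exactly once if and only if the equation holds. The other new clusters are always met exactly once. This proves the lemma. □

Runs are turned into tours by the next lemma. Its first part is the transformation of Noon and Bean [14].

**Lemma 4.3** *Consider a clustered digraph with $m$ nodes, $m'$ clusters and at least one run.*

1. *The convex hull $P$ of the arc incidence vectors of its runs satisfies $P\preceq\vec P^2_m$.*
2. *Let $3\le\ell<m'$, and let some directed $\ell$-paths be forbidden. The convex hull $P'$ of the $\ell$-path incidence vectors of the runs without forbidden paths satisfies $P'\preceq P^\ell_{m'}$.*

**Proof.** 1. Let $\sigma$ permute each cluster cyclically. Form a digraph on the same nodes with *inner* arcs $(u,\sigma(u))$ for $\sigma(u)\ne u$, and with an *outer* arc $(\sigma^{-1}(u),v)$ for each original arc $(u,v)$. Every Hamiltonian cycle of this digraph has at least $m'$ outer arcs. So those with exactly $m'$ outer arcs span a face of $\vec P^2_m$.

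Such a cycle enters each cluster once. If it enters at $u$, it follows $\sigma$ through the cluster and leaves from $\sigma^{-1}(u)$. Hence its outer arcs correspond to the arcs of a run, and every run arises in this way.

2\. Take the clusters as the nodes of $K_{m'}$. Each edge is the image of at most one arc, so each $\ell$-path is the image of at most one directed $\ell$-path. Call an $\ell$-path *allowed* if it has such a preimage and this preimage is not forbidden. The tours having only allowed $\ell$-paths span a face of $P^\ell_{m'}$.

In such a tour the two edges at any cluster lie in a common allowed $\ell$-path, because $\ell\ge3$. They therefore come from an arc entering and an arc leaving the same node. So the tour is the image of a run without forbidden paths, and conversely each such run gives a tour in the face. Mapping each allowed path to its preimage is the required projection. □

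### 4.2 Transformations to the TSP

For the ordinary TSP we use a separate table for every node of $V$. Then the endpoints of the arcs read from the tables can be paired in only one way.

**Theorem 4.4** *For every fixed $k\ge3$, both $\tau_2(P^k_n)$ and $\tau_2(\vec P^k_n)$ are $\Theta(n^{(k+1)/2})$.*

**Proof.** By Theorem 3.1 and (2), it suffices to prove $\vec P^k_n\preceq\vec P^2_m$ for some $m=O(n^{(k+1)/2})$.

Put $\mu=\lceil(k-1)\lambda/2\rceil$, so $2^\mu=O(n^{(k-1)/2})$. Encode a directed path $v_1\dots v_k$ as $(v_1,\alpha,\beta)$, where $\alpha,\beta\in\{0,1\}^\mu$ are the two halves of the concatenated names of $v_2,\dots,v_k$, padded with zeros.

The digraph $\Gamma$ has hubs $h_0,\dots,h_n$ and switches $(j,1,\alpha)$ and $(j,2,\beta)$, with arcs
$$h_{j-1}\to(j,1,\alpha)\to(j,2,\beta)\to h_j\qquad\text{for all }j\in V,\ \alpha,\beta\in\{0,1\}^\mu.$$
Extend the circuit of Observation 4.1 as follows. For each $j$, exactly the two switches given by the code of the $k$-path starting at $j$ are active. In total this takes $O(n\log^3n+n2^\mu)$ gates. Lemma 4.2 gives a clustered digraph with $O(n^{(k+1)/2})$ nodes.

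Map the arc from $(j,1,\alpha)$ to $(j,2,\beta)$ to the unit vector of the path with code $(j,\alpha,\beta)$, if there is such a path. Map all other arcs to zero. The images of the runs are exactly the incidence vectors of the directed tours. Lemma 4.3(1) completes the proof. □

### 4.3 Transformations to problems of order at least three

A problem of order $\ell\ge3$ can carry the names of several nodes along the tour and compare them bit by bit. It can thus check how the parts of an address are grouped, and all $n$ entries may be read from one common table.

**Theorem 4.5** *For fixed $3\le\ell<k$, both $\tau_\ell(P^k_n)$ and $\tau_\ell(\vec P^k_n)$ are $\Theta(n^{k/\ell})$.*

**Proof.** For the lower bound let $d$ be the dimension of the linear span of $P^k_n$. On this span the coordinates of the map $T_{V_1}$ from Section 3.3 are forms of degree $s$ in $d$ variables. So its values span a space of dimension at most $\binom{d+s-1}s$. The framed tours of any one frame give $(s!)^{k-1}/s$ independent values, whence $d=\Omega(n^k)$. If $P^k_n\preceq P^\ell_m$, then $d\le m^\ell+1$, and so $m=\Omega(n^{k/\ell})$.

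By (2) it remains to prove the upper bound for $\vec P^k_n$. Put $\mu=\lceil(k-\ell)\lambda/\ell\rceil$, so $n2^\mu=O(n^{k/\ell})$. Encode a directed path $v_1\dots v_k$ as
$$(v_1,\alpha_1),\dots,(v_\ell,\alpha_\ell),\tag{5}$$
where $\alpha_1,\dots,\alpha_\ell\in\{0,1\}^\mu$ are the parts of the concatenated and padded names of $v_{\ell+1},\dots,v_k$.

The switches of $\Gamma$ are arranged in consecutive layers. First come $\lambda$ *groups* of $\ell-1$ layers each, then $\ell$ *table layers*, and then another $\lambda$ groups of $\ell-1$ layers each. Every switch has a *label* $v\in V$. For the directed tour $C$ read by the circuit, the layers are defined as follows.

- A layer in the $i$-th group, before or after the table, has switches $(v,b)$ with $v\in V$ and $b\in\{0,1\}$. The switch $(v,b)$ is active if $b$ is the $i$-th bit of the successor of $v$ in $C$.
- The $i$-th table layer has switches $(v,\alpha)$ with $v\in V$ and $\alpha\in\{0,1\}^\mu$. The switch $(v,\alpha)$ is active if it is the $i$-th pair in the code (5) of the $k$-path of $C$ with $v_i=v$.

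So each layer has exactly one active switch for each label.

Between consecutive layers inside an $i$-th group there is an arc from $(v,b)$ to $(v',b')$ exactly if $b$ is the $i$-th bit of $v'$. All other pairs of consecutive layers are joined completely in the forward direction. The hubs $h_0,\dots,h_{n-1}$ have arcs to all switches of the first layer. All switches of the last layer have arcs to $h_1,\dots,h_n$.

The numbers of nodes and gates are $O(n\log^3n+n2^\mu)$, which is $O(n^{k/\ell})$ because $k>\ell$. Apply Lemma 4.2. Forbid every path through $\ell$ consecutive layers whose first and last labels differ, unless these are the $\ell$ table layers.

Consider a run without forbidden paths, and let $C$ be the tour of its accepted input. The run visits every hub once, so it makes $n$ passes through the layers. Suppose that a pass has labels $v_1,\dots,v_\ell$ in the table. As it contains no forbidden path, its whole sequence of labels is
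$$(v_1\dots v_{\ell-1})^\lambda\ \ v_1\dots v_\ell\ \ (v_2\dots v_\ell)^\lambda .$$
Because $\ell\ge3$, each pair $v_tv_{t+1}$ occurs inside all groups before the table or inside all groups after it. Only active switches are visited, so the arc used in the $i$-th of these groups shows that $v_{t+1}$ and the successor of $v_t$ have the same $i$-th bit. Hence $v_1\dots v_\ell$ is a directed path of $C$, and the table switches of the pass form the code of the $k$-path of $C$ starting at $v_1$. Every $v_1\in V$ occurs in exactly one pass.

Conversely, for any directed tour the $n$ passes with these label sequences use every active switch exactly once. They extend to a run without forbidden paths.

Map each path through the $\ell$ table layers to the unit vector of the $k$-path it encodes, if there is one. Map all other $\ell$-paths to zero. The images of the runs without forbidden paths are exactly the vertices of $\vec P^k_n$, and Lemma 4.3(2) completes the proof. □

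We have not tried to optimize the constants, and the constructions are not intended for small instances. It remains open whether $\tau_2(P^3_n)/n^2$ converges. The lower bound also leaves open whether restricted cost classes, such as turning angles in the plane, admit transformations with fewer nodes.
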